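\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vn}{\varepsilon}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}_{2H}^{\frac{1-\gamma}{\gamma}}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[1]{\noindent\textbf{Proof of #1.}\ }

\title{\bf A Short Proof of the Asymptotic Tax Equivalence for $\gamma$-reflected Processes with fBm Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Let $W_\gamma$, $\gamma\in(0,1)$, be the $\gamma$-reflected process whose input is a fractional Brownian motion with Hurst index $H\in(0,1)$ and negative drift. Liu, Hashorva and Ji found the limit, as the initial surplus $u$ grows, of the ratio between the ruin probabilities of $W_\gamma$ and $W_0$ on $[0,T_u]$, for short, intermediate and long horizons $T_u$. We give a short proof of their theorem which evaluates neither probability. It passes to Laplace transforms, where the effect of the reflection splits off as a factor, and it needs no double sums and no Pickands constants. A single argument covers all $H$ and all horizons, and it gives the asymptotics of the ratio uniformly in the horizon.

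\section{Introduction}

Throughout, $\{X(t),t\ge0\}$ is a standard fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$. Thus $X$ is continuous, centered and Gaussian, and
$$\Cov(X(s),X(t))=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right).$$
For $c>0$ and $\gamma\in[0,1)$, the $\gamma$-reflected process is
$$W_\gamma(t)=X(t)-ct-\gamma\inf_{s\in[0,t]}(X(s)-cs),\qquad t\ge0.$$
In insurance, $u-W_\gamma$ models the reserve of a company that starts with surplus $u>0$ and pays loss-carry-forward tax at rate $\gamma$; see \cite{AH}. The \emph{ruin time}, and the \emph{ruin probability} with horizon $T\in(0,\infty]$, are\footnote{For finite $T$ one also has $\psi_{\gamma,T}(u)=\pk{\tau_{\gamma,u}\le T}$, because $\pk{W_\gamma(T)=u}=0$. Indeed, $\Cov(X(T)-\gamma X(s),X(T))\ge(1-\gamma)T^{2H}$ for $s\le T$. So, given the residual of the regression of $X$ on $X(T)$, the variable $W_\gamma(T)$ is strictly increasing in $X(T)$.}
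$$\tau_{\gamma,u}=\inf\{t\ge0:W_\gamma(t)>u\},\qquad \psi_{\gamma,T}(u)=\mathbb{P}\Big(\sup_{0\le t\le T}W_\gamma(t)>u\Big).$$

For $\gamma=0$, exact asymptotics as $u\to\infty$ were obtained in \cite{HP} when $T=\infty$, and in \cite{BPP} for horizons $T_u$ that depend on $u$. Hashorva, Ji and Piterbarg \cite{HJP} showed that $\psi_{\gamma,T}(u)/\psi_{0,T}(u)$ has a finite limit for each fixed $T\in(0,\infty]$. This property is called the asymptotic tax equivalence. Liu, Hashorva and Ji \cite{LHJ} extended it to three families of horizons $T_u$. Their result, Theorem \ref{T1} below, is the subject of this note.

The proof in \cite{LHJ} finds the exact asymptotics of $\psi_{\gamma,T_u}(u)$ and divides by those of \cite{BPP}. For short and intermediate horizons it uses a version of Piterbarg's theorem \cite[Theorem 8.2]{Pit} for two-parameter fields. For long horizons it uses the main theorem of \cite{HJP} and the limit theorem for the ruin time in \cite{HJ}. These results rest on the double-sum method, which is surveyed in \cite{DHR}. So does the later extension \cite{DHL} to Gaussian inputs with stationary increments, which does not cover $T_u\sim t_0u$, with $t_0$ as in \eqref{t0} below.

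Here we compare the two probabilities directly. Up to a negligible event, ruin with tax occurs when a sum of two maxima is large. One maximum is taken near the most likely ruin time and describes ruin without tax. The other is taken near time zero and is the tax paid. A convexity argument replaces tail probabilities by Laplace transforms, and the Laplace transform of the sum factorizes asymptotically. The first factor is the one whose evaluation would call for double sums, and it cancels in the ratio. The second, after a change of time scale, is the expectation that defines the limit. Beyond elementary facts, we use only the Gaussian concentration inequality and Gaussian integration by parts.

Several ideas are borrowed. The link between the tail of a Gaussian supremum and its Laplace transform is due to Lifshits \cite{Lif}; we prove an elementary version for fields that depend on $u$. Conditioning on one Gaussian coordinate to get regularity of the law of a maximum is classical, see \cite{Tsi}, and in \cite{HN} convexity is used to turn rough tail estimates into local ones for Gaussian minima. The factorization comes from the Slepian--Kahane interpolation applied to a smoothed maximum, as in \cite{Cha}. The localization step is the usual one \cite{Pit,HJP,DHL}, and Lemma \ref{Lexp} is a form of Piterbarg's inequality \cite[Theorem 8.1]{Pit}.

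Section 2 states the results and Section 3 proves them. The Appendix contains two general lemmas on Gaussian maxima, with their proofs.

\section{Main Results}

All limits are taken as $u\to\infty$, and $f\sim g$ means $f/g\to1$. We write $\Phi$ for the standard normal distribution function and $\Psi=1-\Phi$. The horizons are classified by means of
\begin{equation}\label{t0}
t_0=\frac{H}{c(1-H)},\qquad A(u)=\frac{H^{H+1/2}\,u^H}{(1-H)^{H+1/2}\,c^{H+1}}.
\end{equation}
For $\gamma\in(0,1)$ put
$$\KK(\mu)=\E\exp\Big(\sup_{r\ge0}\big(\sqrt2X(r)-\gamma^{-1}r^{2H}-\mu r\big)\Big),\quad \mu\in[0,\infty),\qquad \KK(\infty)=1.$$
By definition, $\KK(0)$ is the \emph{Piterbarg constant} $\PP$. The following is Theorem 2.2 of \cite{LHJ}.

\begin{theo}\label{T1}
Let $H,\gamma\in(0,1)$, $c>0$ and $T_u\in(0,\infty]$.

i) (Short and intermediate horizons.) If $T_u/u\to s_0\in[0,t_0)$, then, with $c_0=cs_0/(1+cs_0)$,
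$$\frac{\psi_{\gamma,T_u}(u)}{\psi_{0,T_u}(u)}\to
\begin{cases}
\PP,&H<1/2,\\[1mm]
\dfrac{2-2c_0}{2-2c_0-\gamma},&H=1/2,\\[2mm]
1,&H>1/2.
\end{cases}$$

ii) (Long horizons.) If $(T_u-t_0u)/A(u)\to x\in(-\infty,\infty]$, then $\psi_{\gamma,T_u}(u)/\psi_{0,T_u}(u)\to\PP$.
\end{theo}

All these cases are governed by one parameter $\mu_u$. Set $T_u^*=\min(T_u,t_0u)$ and
\begin{equation}\label{par}
v=\frac{u+cT_u^*}{(T_u^*)^H},\qquad a=\frac{cT_u^*}{u+cT_u^*},\qquad
\mu_u=\gamma(H-a)v^2\Big(\frac{\sqrt2}{\gamma v}\Big)^{1/H}.
\end{equation}
Whatever the horizon, we have $v\ge t_0^{-H}u^{1-H}\to\infty$ and $0<a\le H$, with $a=H$ when $T_u\ge t_0u$.

\begin{theo}\label{T2}
Let $H,\gamma\in(0,1)$, $c>0$ and $T_u\in(0,\infty]$. If $\mu_u\to\mu\in[0,\infty]$, then
$$\frac{\psi_{\gamma,T_u}(u)}{\psi_{0,T_u}(u)}\to\KK(\mu).$$
\end{theo}

\noindent{\bf Remarks.}
a) The proof applies along any sequence $u_n\to\infty$, and $\KK$ is continuous on the compact set $[0,\infty]$ by Lemma \ref{LK}. Passing to subsequences, we see that $\psi_{\gamma,T_u}(u)/\psi_{0,T_u}(u)-\KK(\mu_u)\to0$ uniformly over $T_u\in(0,\infty]$.

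b) In particular, we obtain the ratio, though not the individual probabilities, when $T_u/u\to t_0$ and $(T_u-t_0u)/A(u)\to-\infty$. This case is left aside in \cite{LHJ}. For $H\le1/2$ the limit is $\PP$. For $H>1/2$, $\mu_u$ is of the order $(t_0u-T_u)/u^{2H+1/H-2}$, so the transition from $\PP$ to $1$ takes place when $t_0u-T_u$ is of the order $u^{2H+1/H-2}$.

\medskip
For completeness we also recover the limit laws of the ruin time, which form Theorem 2.3 of \cite{LHJ}. For this corollary only, we use the results of \cite{BPP} for $\gamma=0$, in the form recalled in \cite[Theorem 2.1]{LHJ}. They state that under the conditions of i) and ii), respectively,
\begin{equation}\label{BPP}
\psi_{0,T_u}(u)\sim\mathcal{D}\,v^{\max(1/H-2,\,0)}\Psi(v),\qquad \psi_{0,T_u}(u)\sim\Phi(x)\psi_{0,\infty}(u),
\end{equation}
where $\mathcal{D}\in(0,\infty)$ depends only on $H$ and $c_0$.

\begin{korr}\label{C}
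Let $H,\gamma\in(0,1)$ and $c>0$, and condition on ruin within the horizon $T_u$. Under the condition of Theorem \ref{T1} i), $\theta_u(T_u-\tau_{\gamma,u})$ converges in law to a unit exponential variable, where
$$\theta_u=(u+cT_u)\big(Hu-(1-H)cT_u\big)/T_u^{2H+1}.$$
Under the condition of Theorem \ref{T1} ii), $(\tau_{\gamma,u}-t_0u)/A(u)$ converges in law to a standard normal variable conditioned to be smaller than $x$.
\end{korr}

\section{Proofs}

In this section $u$ is large, and $C,\kappa$ are positive constants that depend only on $H,\gamma$ and may change from line to line. We use Gaussian concentration in the following form (apply \cite[Theorem 5.5]{BLM} to finite maxima). If $Z$ is a centered separable Gaussian process with variances at most $\sigma^2$ and $\E\sup Z<\infty$, then
\begin{equation}\label{conc}
\E e^{\lambda\sup Z}\le\exp\left(\lambda\,\E\sup Z+\lambda^2\sigma^2/2\right),\qquad\lambda>0.
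\end{equation}

Put $L=T_u/T_u^*\in[1,\infty]$, so that $L=1$ or $a=H$. Define
$$\ell(t)=1-a+at,\qquad \xi(s,t)=\frac{X(t)-\gamma X(s)}{\ell(t-\gamma s)},\qquad D=\{(s,t)\in\R^2:0\le s\le t\le L\}.$$
Measuring time in units of $T_u^*$ and using self-similarity, we get
\begin{equation}\label{scale}
\psi_{\gamma,T_u}(u)=\mathbb{P}\Big(\sup_D\xi>v\Big),\qquad
\psi_{0,T_u}(u)=\mathbb{P}\Big(\sup_{0\le t\le L}\xi(0,t)>v\Big).
\end{equation}
The first two lemmas will confine both events to the rectangle $\Delta=[0,\delta]\times I\subset D$, where
$$w=\ln^2v,\qquad \vn=w/v,\qquad \delta=\vn^{1/H},\qquad I=[1-\vn,\min(L,1+\vn)].$$

\begin{lem}\label{Lvar}
We have $\Var\xi\le1$ on $D$, and $\Var\xi\le1-\kappa\vn^2$ on $D\setminus\Delta$.
\end{lem}

\proofof{Lemma \ref{Lvar}}
Let $m=(1-\gamma)t^H+\gamma(t-s)^H$. Expanding both sides shows that
\begin{equation}\label{v1}
\Var(X(t)-\gamma X(s))=m^2-\gamma(1-\gamma)\Big[s^{2H}-\big(t^H-(t-s)^H\big)^2\Big].
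\end{equation}
The bracket is nonnegative, since $t^H$ is subadditive. The function $g(t)=1-H+Ht-t^H$ is convex, grows linearly at infinity and has $g(1)=g'(1)=0<g''(1)$. Hence $g(t)\ge\kappa(1+t)\min(1,(t-1)^2)$ for $t\ge0$. On $[0,L]$ we have $\ell(t)-t^H=g(t)+(H-a)(1-t)\ge g(t)$. Since $\ell(t-\gamma s)=(1-\gamma)\ell(t)+\gamma\ell(t-s)\le1+t$, it follows that
\begin{equation}\label{v2}
1-\frac{m}{\ell(t-\gamma s)}\ge\frac{(1-\gamma)g(t)+\gamma g(t-s)}{1+t}\ge0.
\end{equation}
This proves the first claim. The middle term of \eqref{v2} is at least $\kappa\vn^2$ if $|t-1|>\vn$, and also if $|t-1|\le\vn<|t-s-1|$. At the remaining points of $D\setminus\Delta$, both $t$ and $t-s$ are within $\vn$ of $1$, and $\delta<s\le2\vn$. There $m\le\ell(t-\gamma s)\le2$, and the bracket in \eqref{v1} is at least $s^{2H}-4s^2\ge s^{2H}/2\ge\vn^2/2$. The second claim follows. \QED

\begin{lem}\label{Lexp}
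If $\Var\xi\le\sigma^2$ on a nonempty set $D'\subset D$, then
$$\E\exp\Big(\lambda\sup_{D'}\xi\Big)\le\lambda^Ce^{\lambda^2\sigma^2/2},\qquad\lambda\ge2.$$
\end{lem}

\proofof{Lemma \ref{Lexp}}
It suffices to cover $D$ by at most $\lambda^C$ subsets $Q$ with $\E\sup_Q\xi\le C/\lambda$, for then we apply \eqref{conc} on each nonempty $Q\cap D'$ and add. Put $n=\lambda^{1/(1-H)}$ and $h=\lambda^{-1/H}$. If $Q_0=D\cap\{t>n\}$ is nonempty, then $a=H$ and so $\ell(t-\gamma s)\ge\kappa t$. By self-similarity,
$$\E\sup_{Q_0}\xi\le\sum_{k\ge0}\frac{C}{2^kn}\,\E\sup_{[0,2^{k+1}n]}|X|\le Cn^{H-1}=C/\lambda.$$
A square grid of mesh $h$ cuts the rest of $D$ into at most $(n/h+1)^2$ pieces $Q$. The denominator of $\xi$ is at least $1-H$ and varies by at most $2h$ on $Q$. So, for a fixed $(s',t')\in Q$ and all $(s,t)\in Q$,
$$|\xi(s,t)-\xi(s',t')|\le C\big(|X(t)-X(t')|+|X(s)-X(s')|+h|\xi(s',t')|\big).$$
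Now $\xi(s',t')$ is centered with variance at most $1$, and $X$ is self-similar with stationary increments. Hence $\E\sup_Q\xi\le C(h^H+h)\le C/\lambda$. \QED

The third lemma deals with the limiting constant. Write $G(r)=\sqrt2X(r)-\gamma^{-1}r^{2H}$.

\begin{lem}\label{LK}
Let $\nu_u\in[0,\infty)$ and $R_u\in(0,\infty]$ satisfy $\nu_u\to\mu\in[0,\infty]$ and $R_u\to\infty$. Then
$$\E\exp\Big(\sup_{0\le r\le R_u}(G(r)-\nu_ur)\Big)\to\KK(\mu)\in[1,\infty).$$
\end{lem}

\proofof{Lemma \ref{LK}}
By \eqref{conc}, and because $\gamma<1$,
$$\sum_{k\ge0}\E\exp\Big(\max_{[k,k+1]}G\Big)\le\sum_{k\ge0}\exp\left(C+(k+1)^{2H}-\gamma^{-1}k^{2H}\right)<\infty.$$
Thus $e^{\sup G}$ is integrable, and almost surely $G(r)\to-\infty$ as $r\to\infty$. Since $G$ is continuous and $G(0)=0$, the supremum in the lemma converges almost surely to $\sup_{r\ge0}(G(r)-\mu r)$ if $\mu<\infty$, and to $0$ if $\mu=\infty$. Dominated convergence gives the claim. \QED

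\proofof{Theorem \ref{T2}}
\emph{Step 1: Reduction to a sum of two maxima.} Lemmas \ref{Lvar} and \ref{Lexp} with $\lambda=v$, together with Markov's inequality, give
$$\mathbb{P}\Big(\sup_{D\setminus\Delta}\xi>v\Big)\le v^Ce^{-v^2/2-\kappa w^2/2}=o(\Psi(v)).$$
Both probabilities in \eqref{scale} are at least $\Psi(v)$, since $\xi(0,1)=X(1)$. So in each of them the points outside $\Delta$ may be discarded. Put
$$M=\max_{t\in I}\frac{X(t)}{\ell(t)},\qquad J=\max_{0\le s\le\delta}(avs-X(s))\ge0,\qquad\beta_\pm=\frac{\gamma}{1\mp\vn}.$$
The inequality $\xi(s,t)>v$ is equivalent to $X(t)+\gamma(avs-X(s))>v\ell(t)$, and $|\ell(t)-1|\le\vn$ on $I$. Therefore $\psi_{0,T_u}(u)\sim\pk{M>v}$ and
$$\pk{M+\beta_-J>v}\le\psi_{\gamma,T_u}(u)\le(1+o(1))\,\pk{M+\beta_+J>v}.$$
It remains to prove that
\begin{equation}\label{goal}
\frac{\pk{M+\beta J>v}}{\pk{M>v}}\to\KK(\mu)\qquad\text{for }\beta=\beta_\pm.
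\end{equation}

\emph{Step 2: The Laplace transform factorizes.} Let $\beta=\beta_\pm$, and let $\lambda=\lambda_u$ be any numbers with $|\lambda-v|\le w$. Then $\lambda=v(1+O(\vn))$ and $\beta=\gamma(1+O(\vn))$. Put $q=(\sqrt2/(\lambda\beta))^{1/H}$ and, for $(s,t)\in\Delta$,
$$U(t)=\frac{\lambda X(t)}{\ell(t)},\qquad V(s)=\lambda\beta(avs-X(s)),\qquad b(s)=-\lambda\beta avs-\frac1\gamma\Big(\frac sq\Big)^{2H}-\mu_u\frac sq.$$
The function $b$ is chosen so that, by self-similarity and symmetry, the process $V(qr)+b(qr)$ has the same law as $G(r)-\mu_ur$, $0\le r\le\delta/q$.

By the mean value theorem, $\Cov(X(s),X(t))=(\frac12s^{2H}+Hs)(1+O(\vn))$ uniformly on $\Delta$. By \eqref{par}, the three terms of $-b(s)$ equal $\gamma v^2as$, $\frac12\gamma v^2s^{2H}$ and $\gamma v^2(H-a)s$, up to factors $1+O(\vn)$. So both $\Cov(U(t),V(s))$ and $b(s)$ are of the form $-\gamma v^2(\frac12s^{2H}+Hs)(1+O(\vn))$. As $H<1$, we obtain
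$$\max_\Delta|\Cov(U(t),V(s))-b(s)|\le Cv^2\vn(\delta^{2H}+\delta)=Cw^2\big(\vn+\vn^{1/H-1}\big)\to0.$$
Moreover, $\delta/q\sim(\gamma w/\sqrt2)^{1/H}\to\infty$. Lemma \ref{Ldec} of the Appendix and Lemma \ref{LK} now yield
\begin{equation}\label{lap}
\frac{\E e^{\lambda(M+\beta J)}}{\E e^{\lambda M}}\sim\E\exp\Big(\max_{0\le r\le\delta/q}(G(r)-\mu_ur)\Big)\to\KK(\mu).
\end{equation}
Since $\lambda_u$ was arbitrary, the convergence is uniform over $|\lambda-v|\le w$.

\emph{Step 3: Back to probabilities.} For $\beta\in\{0,\beta_-,\beta_+\}$ we apply Lemma \ref{Ltau} of the Appendix with $N=X(1)$ and
$$Z(s,t)=X(t)/\ell(t)+\beta(avs-X(s)),\quad(s,t)\in\Delta,\qquad S=\max_\Delta Z=M+\beta J.$$
Condition {\bf A1} holds because $Z(0,1)=N$. The standard deviation of $Z(s,t)-N$ is at most $C\vn^H=o(w^{-2})$, which gives {\bf A2} by the Cauchy--Schwarz inequality. Condition {\bf A3} follows for $\beta=0$ from Lemma \ref{Lexp} with $\sigma=1$, and then for $\beta=\beta_\pm$ from \eqref{lap}. Consequently,
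$$\frac{\pk{M+\beta_\pm J>v}}{\pk{M>v}}\sim\frac{\E e^{v(M+\beta_\pm J)}}{\E e^{vM}},$$
and \eqref{lap} with $\lambda=v$ proves \eqref{goal}. \QED

\proofof{Theorem \ref{T1}}
We compute the limit $\mu$ of $\mu_u=2^{1/(2H)}\gamma^{1-1/H}(H-a)v^{2-1/H}$ and apply Theorem \ref{T2}.

i) Here $a\to c_0<H$. So $\mu=0$ if $H<1/2$, and $\mu=\infty$ if $H>1/2$. If $H=1/2$, then $\mu=(1-2c_0)/\gamma$ and $X$ is a Brownian motion. With $k=\gamma^{-1}+\mu=(2-2c_0)/\gamma>1$, the variable $\sup_{r\ge0}(\sqrt2X(r)-kr)$ is exponential with rate $k$. Hence $\KK(\mu)=k/(k-1)=(2-2c_0)/(2-2c_0-\gamma)$.

ii) Here $t_0u-T_u^*=O(u^H)$, so $v$ is of the order $u^{1-H}$ and
$$H-a=\frac{c(1-H)(t_0u-T_u^*)}{u+cT_u^*}=O(1/v).$$
Thus $\mu_u=O(v^{1-1/H})\to0$. \QED

\proofof{Corollary \ref{C}}
We argue as in \cite{LHJ}. For $T_u'\le T_u$, the conditional probability of $\{\tau_{\gamma,u}\le T_u'\}$ is $\psi_{\gamma,T_u'}(u)/\psi_{\gamma,T_u}(u)$. In case i), take $T_u'=T_u-y/\theta_u$ with $y>0$. Since $\theta_uT_u=(H-a)v^2\to\infty$, we have $T_u'\sim T_u$. The derivative of $t\mapsto\frac12(u+ct)^2t^{-2H}$ is then $-\theta_u(1+o(1))$ uniformly on $[T_u',T_u]$. So replacing $T_u$ by $T_u'$ increases $v^2/2$ by $y+o(1)$, and the ratio tends to $e^{-y}$ by Theorem \ref{T1} and \eqref{BPP}. In case ii), take $T_u'=t_0u+yA(u)$ with $y<x$. The same two results show that the ratio tends to $\Phi(y)/\Phi(x)$. \QED

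\section{Appendix: Two Lemmas on Gaussian Maxima}

The processes in this section need not be centered. The first lemma says that a cross-covariance which hardly depends on $t$ acts as a drift in $s$.

\begin{lem}\label{Ldec}
Let $U$ and $V$ be jointly Gaussian continuous processes, each indexed by a compact interval. Let $b$ be a continuous function with $|\Cov(U(t),V(s))-b(s)|\le\eta$ for all $s,t$. Then
$$e^{-\eta}\le\frac{\E e^{\max U+\max V}}{\E e^{\max U}\ \E e^{\max(V+b)}}\le e^{\eta}.$$
\end{lem}

\proofof{Lemma \ref{Ldec}}
By monotone convergence we may assume that $U=(U_i)$ and $V=(V_j)$ are finite vectors. For $n\ge1$ and a vector $x$ of either dimension, put $F(x)=(\sum_ie^{nx_i})^{1/n}$. Then $\partial_iF\ge0$ and $\sum_i\partial_iF=F$. Let $\bar V=V-\E V$, let $V'$ be a copy of $\bar V$ independent of $(U,V)$, and set
$$V^\rho=\E V+(1-\rho)b+\rho\bar V+\sqrt{1-\rho^2}\,V',\qquad\phi(\rho)=\E\big[F(U)F(V^\rho)\big],\qquad\rho\in[0,1].$$
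For $\rho<1$ we have $dV^\rho/d\rho=\zeta-b$, where $\zeta=\bar V-\rho V'/\sqrt{1-\rho^2}$. The vector $\zeta$ is centered and uncorrelated with $V^\rho$, and $\Cov(U_i,\zeta_j)=\Cov(U_i,V_j)$. Since $F$ and its derivatives grow at most exponentially, $\phi$ is continuous on $[0,1]$, and Gaussian integration by parts gives
$$\phi'(\rho)=\sum_j\E\big[(\zeta_j-b_j)F(U)\partial_jF(V^\rho)\big]=\sum_{i,j}\big(\Cov(U_i,V_j)-b_j\big)\,\E\big[\partial_iF(U)\,\partial_jF(V^\rho)\big].$$
Hence $|\phi'|\le\eta\phi$, and so $e^{-\eta}\le\phi(1)/\phi(0)\le e^\eta$. As $n\to\infty$, $F(x)$ decreases to $e^{\max x}$, and the claim follows. \QED

The second lemma converts Laplace transforms into tail probabilities. Let $v=v(u)\to\infty$ and $w=\ln^2v$. For each $u$, let $S=\max_pZ(p)$ be the maximum of a continuous Gaussian field on a compact rectangle, and let $N$ be a standard normal variable that is jointly Gaussian with $Z$. Suppose that for some constant $C$ and all large $u$:

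\medskip
{\bf A1:} $S\ge N$;

{\bf A2:} $r(p):=\Cov(Z(p),N)\ge1-w^{-2}$ for all $p$;

{\bf A3:} $\E e^{\lambda S}\le v^Ce^{\lambda^2/2}$ whenever $|\lambda-v|\le w$.

\begin{lem}\label{Ltau}
Under {\bf A1}--{\bf A3} we have $\E e^{vS}\sim\sqrt{2\pi}\,v\,e^{v^2}\,\pk{S>v}$.
\end{lem}

\proofof{Lemma \ref{Ltau}}
Put $f(y)=\ln\pk{S>v+y}+(v+y)^2/2$. Then
$$\E e^{vS}=v\int_\R e^{vx}\,\pk{S>x}dx=v\,e^{v^2}\,\pk{S>v}\int_\R e^{f(y)-f(0)-y^2/2}\,dy,$$
so we must show that the last integral tends to $\sqrt{2\pi}$. Markov's inequality and {\bf A3} with $\lambda=v+z$ give
\begin{equation}\label{cher}
f(y)\le C\ln v+(y-z)^2/2,\qquad y\in\R,\ |z|\le w.
\end{equation}
By {\bf A1}, $\pk{S>x}\ge\Psi(x)$, and $\Psi(x)\sim e^{-x^2/2}/(\sqrt{2\pi}x)$ as $x\to\infty$. Combining this with \eqref{cher} for $z=y$, and enlarging $C$ as needed, we get
\begin{equation}\label{rough}
|f(y)|\le C\ln v,\qquad|y|\le w.
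\end{equation}
Taking $z=\operatorname{sign}y$ in \eqref{cher} now bounds the integrand by $v^Ce^{-|y|}$. So the region $|y|>w/2$ contributes at most $2v^Ce^{-w/2}\to0$.

Next we show that $f(y)+2y^2/w^2$ is convex. Write $Z(p)=r(p)N+Z'(p)$, where the field $Z'$ is independent of $N$. Conditioning on $Z'$ gives
\begin{equation}\label{mix}
e^{f(y)+2y^2/w^2}=\E\max_p\left[\Psi\Big(\frac{v+y-Z'(p)}{r(p)}\Big)\,e^{(v+y)^2/2+2y^2/w^2}\right].
\end{equation}
Log-convexity is preserved by maxima and, by H\"older's inequality, by integration. In particular $\Psi(x)e^{x^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{-xt-t^2/2}dt$ is log-convex, that is, $(\ln\Psi)''\ge-1$. The logarithm of the bracket in \eqref{mix} therefore has second derivative in $y$ at least $1+4w^{-2}-r(p)^{-2}$. By {\bf A2} this is nonnegative for large $u$. Hence \eqref{mix} is log-convex, as claimed.

A convex function bounded in absolute value by $B$ on $[-w,w]$ has Lipschitz constant at most $4B/w$ on $[-w/2,w/2]$. On the latter interval $2y^2/w^2\le|y|/w$, so \eqref{rough} yields
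$$|f(y)-f(0)|\le\frac{C\ln v}{w}\,|y|=\frac{C|y|}{\ln v},\qquad|y|\le w/2.$$
By dominated convergence, the integral over $|y|\le w/2$ tends to $\sqrt{2\pi}$. \QED

\end{document}
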